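# FedAvg Needs Order $N^2$ Rounds to Fit Noisy Labels on Lazy Networks of Width $N$ Whenever the Clients Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. (2023) showed that FedAvg converges linearly on a multi-layer network whose first layer has width $N$, the total number of samples. We determine what so small a width costs. We use their initialization at large scale (the lazy regime), with square loss, scalar output, and any first layer of width $n\ge N$ chosen independently of the sample. Let $\delta=(n-N+1)/N$ and $\epsilon$ be small. For *every* data distribution with noisy labels and $K$ balanced, overlapping clients, with probability $0.99$, FedAvg needs
$$\Omega\big(K\delta^{-2}\log(1+\delta^2/\epsilon^2)\big)$$
rounds to bring the expected training loss to $\epsilon$ times the noise level. This holds for any number of local steps, any batch size, and any constant, locally stable step size. At width $N$ and $\epsilon\le 1/N$, the bound is $\Omega(KN^2)$. Gaussian features attain it with a single local step. The proof rests on a distribution-free bound on the angles between the spans of random samples.

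## 1 Introduction

In Federated Learning (FL), clients train a shared model on data that they keep private, and the main cost is the number of communication rounds. FedAvg (McMahan et al., 2017) tries to reduce this cost by taking many local steps in each round. Early guarantees for FedAvg on neural networks required widths such as $N^4$ (Huang et al., 2021). Building on Nguyen and Mondelli (2020), Song et al. (2023) lowered the requirement to one layer of width $N$, with no assumption on heterogeneity.

Their rate depends on the smallest singular value of the first layer's output, and their step size shrinks as the number of local steps grows. One might hope to do much better, because long local training removes all ill-conditioning inside a client. We ask whether favorable data, a pretrained first layer, or more local work can make FedAvg fast at width $N$. In the regime of Song et al., with noisy labels and overlapping clients, none of them can. Our contributions are as follows.

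- We show that the feature subspaces of overlapping clients are always nearly linearly dependent when $n$ is close to $N$ (Proposition 1). The features are i.i.d. across samples and otherwise arbitrary. We assume no moments, isotropy or independence of coordinates.
- We deduce a lower bound on the number of rounds, for large initialization scale and constant, locally stable step sizes (Theorem 1). It is uniform in the number of local steps, and it applies even to identically distributed clients. At width $N$, reaching accuracy $\epsilon\ge1/N$ takes $\Omega(K/\epsilon^2)$ rounds for balanced clients.
- We show that Gaussian features attain the bound in all of $K$, $\delta$ and $\epsilon$ (Theorem 2). The bound is therefore the *best-case* round complexity in this regime. We also show that it can fail without overlap.

**Related Work: Federated Learning.** Lower bounds for distributed methods and Local SGD usually exhibit one hard instance (Arjevani and Shamir, 2015; Glasgow et al., 2022; Patel et al., 2026). The same is true under interpolation (Qin et al., 2022; Novoselov et al., 2026). Our bound holds for every distribution in a broad class. Jian and Liu (2025) study the benefit of width as it tends to infinity, whereas we study widths near $N$. The link between long local training and parallel projections is known (Jhunjhunwala et al., 2023; Zhu et al., 2024), and we use it in Lemma 4.

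**The Interpolation Threshold.** For Gaussian designs, gradient methods are known to slow down near $n=N$ (Advani et al., 2020; Braverman et al., 2020; Sarkar et al., 2026). Small singular values of matrices with independent entries are bounded above by Szarek (1991), Rudelson and Vershynin (2008), Wei (2017), and Polavarapu and Fernandez (2026). The closest results in spirit are the distribution-free lower bounds on *test* error of Mourtada (2022) and Holzmüller (2021). Small singular values do not suffice for our purpose, since FedAvg can be fast on an ill-conditioned feature matrix (Example 1). We must show that ill-conditioning survives exact preconditioning by every client.

## 2 Problem Setup

The training set consists of $N$ i.i.d. triples $(x_i,k_i,y_i)\in\mathbb R^{d_{\rm in}}\times[K]\times\mathbb R$. Client $k_i$ holds sample $i$. The clients' distributions may differ. Client $k$ has $N_k$ samples, and clients with no samples are ignored. We put $\omega=\max_kN_k/N$ and call the clients balanced if $\omega=O(1/K)$.

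The network has depth $L\ge3$ and widths $n_1=n\ge N$ and $n_2\ge\dots\ge n_L=1$. With the inputs as the rows of $X$, its layers and loss are
$$F_0=X,\qquad F_l=\sigma(F_{l-1}W_l)\ \ (1\le l<L),\qquad F_L=F_{L-1}W_L,\qquad \Phi(\theta)=\frac{\|F_L-y\|^2}{2N},$$
where $\theta=(W_1,\dots,W_L)$. All layers are trained.

Let $F=\sigma(XW_1^0)$ be the first layer's output at initialization, with rows $\psi_1,\dots,\psi_N\in\mathbb R^n$. Let $G=FF^\top$, let $G_k$ be its diagonal block for client $k$, and let $D=\operatorname{diag}(G_1,\dots,G_K)$. We write $P_k$ for the orthogonal projection onto $\operatorname{span}\{\psi_i:k_i=k\}$, and $P_V$ for the projection onto a subspace $V$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. Finally,
$$\delta=\frac{n-N+1}{N},\qquad T^*(\epsilon,\delta)=\frac1{\delta^2}\log\Big(1+\frac{\delta^2}{\epsilon^2}\Big).$$

## 3 The FedAvg Algorithm

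In round $t$, every client starts from the server's model $\bar\theta^{rt}$ and takes $r$ SGD steps of size $\eta$. Each step uses the mean loss on a fresh, uniformly random subset of $b_k\le N_k$ local samples. The server averages the results with weights $N_k/N$. The choice $b_k=N_k$ gives FedAvg-GD. The parameters $r,b_k,\eta$ may depend on all the pairs $(x_i,k_i)$, but not on the labels.

**Initialization Strategy.** Let $W_1^0$ and $V^0$ be any matrices independent of the training set, which we regard as fixed. For $\zeta>0$, set
$$a=(\zeta\sigma'(0))^{L-2},\qquad W_2^0=V^0/a,\qquad W_l^0=\zeta\begin{bmatrix}I\\0\end{bmatrix}\quad(3\le l\le L).\tag{1}$$
Gaussian $W_1^0$ and $V^0$ give the scheme of Song et al., in which $\zeta$ is any sufficiently large number and $W_2^0$ is small enough to keep the initial outputs bounded. A first layer pretrained on other data is also allowed.

**Definition 1.** *The step size is* locally stable *if $\bar\eta:=a^2\eta$ satisfies $\bar\eta\,\big\|\sum_{i\in S}\psi_i\psi_i^\top\big\|\le1.9\,|S|$ for every mini-batch $S$ that can be drawn.*

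The classical stability limit has $2$ in place of $1.9$.

## 4 Lower Bound Analysis

**Assumption 1.** *The activation satisfies $\sigma(0)=0$, and $\sigma'$ is Lipschitz with values in $[\gamma,1]$ for some $\gamma>0$.*

**Assumption 2** (overlap). *Let $\pi(x)$ be the probability vector of $k_1$ given $x_1=x$. Then $\mathbb E[1-\|\pi(x_1)\|^2]\ge\rho>0$.*

**Assumption 3** (label noise). *$\mathbb Ey_1^2<\infty$, and $\operatorname{Var}(y_1\mid x_1,k_1)\ge\varsigma^2>0$ almost surely.*

**Remark 1.** Assumption 1 is that of Song et al. Assumption 2 holds whenever every rule that guesses the client from the input errs with probability at least $\rho$. Identically distributed clients with equal weights have $\rho=1-1/K$.

The analysis has four steps.

**[Step 1]** We bound the distance from a sample to the span of other samples (Lemma 1).

**[Step 2]** We rescale the samples to have equal leverage, and show that the rescaled Gram matrix has many small eigenvalues (Lemmas 2 and 3).

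**[Step 3]** We show that a constant fraction of these survive local preconditioning (Proposition 1).

**[Step 4]** We turn them into slow modes of FedAvg (Lemmas 4 and 5).

In Lemmas 1–3, $\psi_1,\dots,\psi_N$ are i.i.d. vectors with a density in $\mathbb R^N$, and $G$ is their Gram matrix. The general case will be reduced to this one.

**Lemma 1.** *Let $d_j$ be the distance from $\psi_N$ to $\operatorname{span}(\psi_1,\dots,\psi_{N-j})$. If $2\le2j\le\ell\le N$ and $\tau>0$, then*
$$\mathbb P\big(d_j^2\ge\tau\,(j/\ell)\,d_\ell^2\big)\le9/\sqrt\tau.$$

**Lemma 2.** *For each $\vartheta\in(0,1)$ there are unique weights $w_i>0$ such that, with $\tilde G=(w_iw_jG_{ij})$, every diagonal entry of $H=\tilde G(I+\tilde G)^{-1}$ equals $\vartheta$. For every $S\subseteq[N]$, at most $2\vartheta N$ indices $i\in S$ satisfy*
$$w_i\operatorname{dist}\big(\psi_i,\operatorname{span}\{\psi_j:j\in S\setminus\{i\}\}\big)\ge1.$$

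**Lemma 3.** *For each $p\in(0,1)$ there are $\vartheta,c_0,C_0>0$ with the following property. If $1\le m\le c_0N$, then with probability at least $1-p$, the matrix $\tilde G$ has at least $m$ eigenvalues no larger than $C_0(m/N)^2$.*

We now return to arbitrary features in $\mathbb R^n$.

**Proposition 1.** *For $\rho,p\in(0,1)$ there are $c_1,C_1>0$ with the following property. Suppose Assumption 2 holds, and let $m$ be an integer with $n-N+1\le m\le c_1N$. Then with probability at least $1-p$,*
$$\lambda_{N-m+1}\Big(\sum_{k=1}^KP_k\Big)\le C_1\Big(\frac mN\Big)^2.$$

**Remark 2.** For two clients and linearly independent features, this says that $m$ principal angles between the clients' subspaces are $O(m/N)$. The weights in Lemma 2 are useful because they leave every $P_k$ unchanged and do not depend on which client holds which sample.

For Step 4, call FedAvg applied to $v\mapsto Fv$ the *linear model*. It uses step size $\bar\eta$ and starts at the first column of $V^0$. Let $e^t$ be its residual (outputs minus labels) after $t$ rounds, and let $e^t_\zeta$ be the residual of the network. Expectations of residuals and losses are over labels and mini-batches, given all $(x_i,k_i)$.

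**Lemma 4.** *Suppose Assumption 3 holds, $F$ has rank $N$, and the step size is locally stable. There is a matrix $B$, not depending on the labels, such that the mean of $e^t$ over the mini-batches is $(I-GB)^te^0$. The eigenvalues $\mu_1\ge\dots\ge\mu_N$ of $GB$ satisfy $0\le\mu_j\le2\omega\lambda_j(\sum_kP_k)$. For every real polynomial $q$,*
$$\mathbb E\|q(GB)e^0\|^2\ge\varsigma^2\sum_jq(\mu_j)^2.$$

**Lemma 5.** *Suppose Assumptions 1 and 3 hold and $F$ has rank $N$. Fix $t$. As $\zeta\to\infty$, we have $e^t_\zeta-e^t\to0$ in probability and $\mathbb E\|e_\zeta^t\|^2\ge\mathbb E\|e^t\|^2-o(1)$. Both statements are uniform over $r$, the batch sizes, and locally stable step sizes.*

We can now state the main result.

**Theorem 1.** *For $\rho,p\in(0,1)$ there is $c>0$ with the following property. Suppose Assumptions 1–3 hold, the network is initialized by (1), and $0<\epsilon,\delta\le c$. With probability at least $1-p$ over $(x_i,k_i)_{i\le N}$, either $F$ has rank less than $N$, or there is $\zeta_0$ such that*
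$$\mathbb E\,\Phi(\bar\theta^{rt})>\epsilon\varsigma^2\qquad\text{for all }t\le\frac c\omega\,T^*(\epsilon,\delta),$$
*for every $\zeta\ge\zeta_0$, every $r\ge1$, all batch sizes, and every locally stable step size.*

**Remark 3.** The guarantee of Song et al. requires rank $N$, so it does not apply in the first alternative. For $n=N$ and balanced clients, the theorem gives $\Omega(K/\epsilon^2)$ rounds when $\epsilon\ge1/N$. For smaller $\epsilon$ it gives $\Omega\big(KN^2\log\frac{2}{N\epsilon}\big)$ rounds. The constant $c$ does not depend on the activation, the depth, the input dimension or the first layer.

**Remark 4.** The threshold $\zeta_0$ depends on the sample and on $\epsilon$, but not on $r$ or $\eta$. We do not quantify it, and it may exceed the smallest scale that Song et al. allow. The theorem makes no claim about regimes in which the first layer learns features.

Server step sizes and momentum replace $(I-GB)^t$ by another polynomial in $GB$. A weaker bound survives.

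**Corollary 1.** *On the event of Theorem 1, suppose $F$ has rank $N$, and consider the linear model with a locally stable step size. Suppose a server rule has mean residual $q_t(GB)e^0$ after $t$ rounds. Here $q_t$ is a polynomial of degree at most $t$ that does not depend on the labels, with $q_t(0)=1$ and $|q_t|\le1$ on $[0,\omega]$. Then the expected loss exceeds $\epsilon\varsigma^2$ for all $t\le c/(\epsilon+\delta)$.*

## 5 Matching Examples

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $K\ge2$, $N\ge CK\log K$, $N\le n\le2N$ and $\epsilon\in(0,1)$. Suppose Assumption 1 holds, and use (1) with $V^0=0$. Let $\psi_i\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has condition number at most $4$. Let $k_i$ be uniform on $[K]$ and $y_i$ uniform on $\{\pm1\}$, with $x_i,k_i,y_i$ independent. With probability at least $0.9$, for all large $\zeta$, FedAvg-GD with $r=1$ and a suitable locally stable step size has $\mathbb E\Phi\le\epsilon$ after $\lceil CK\,T^*(\epsilon,\delta)\rceil$ rounds.*

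Here $\rho\ge1/2$, $\varsigma=1$ and the clients are balanced, so Theorem 1 is tight. Such features exist for every activation in Assumption 1: take $W_1^0=I$ and $x=\sigma^{-1}(z)$ with $z$ standard Gaussian. They also arise with high probability from Gaussian $W_1^0$, standard Gaussian inputs, linear $\sigma$ and $d_{\rm in}\ge16n$.

Two further examples show that the overlap and the independence of the first layer are needed. In both, $G=D$. By (5) below, for large $r$ each round of the linear model then multiplies client $k$'s mean residual by nearly $1-N_k/N$.

**Example 1** (no overlap). Take two equally likely clients whose features are standard Gaussian on disjoint sets of $n/2$ coordinates. If $n-N\ge3\sqrt N$, then $F$ has rank $N$ with probability at least $0.97$, by Hoeffding's inequality. FedAvg-GD with large $r$ needs only $O(\log(1/\epsilon))$ rounds, although $\delta^{-2}$ can be of order $N$.

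**Example 2** (a first layer fitted to the sample). If $X$ has rank $N$, one can solve $\sigma(XW_1^0)=I$ at width $N$. When all $N_k\asymp N/K$, FedAvg-GD with large $r$ then needs $O(K\log(1/\epsilon))$ rounds.

# Appendix

## A Proof of Main Results

Lemma 1 adapts the margin bound for linear classes (Bartlett and Mendelson, 2002). The weights in Lemma 2 are a regularized form of the rescalings of Forster (2002) and Cohen et al. (2015). The use of the dual basis in Lemma 3 follows Rudelson and Vershynin (2008) and Wei (2017).

We use one identity repeatedly. If linearly independent vectors $z_i$ have Gram matrix $\Gamma$, then
$$(\Gamma^{-1})_{ii}=\operatorname{dist}\big(z_i,\operatorname{span}\{z_j:j\ne i\}\big)^{-2}.\tag{2}$$
This is also the squared norm of the $i$th dual vector in their span.

### A.1 Proof of Lemmas

**Proof of Lemma 1.** Condition on $\psi_1,\dots,\psi_{N-\ell}$. Project the next $\ell-j$ vectors and $\psi_N$ onto the orthogonal complement, and normalize them. This gives i.i.d. unit vectors $u_1,\dots,u_{\ell-j},u$ in $\mathbb R^\ell$. We have $d_j/d_\ell=\|P_Vu\|$, where $V=\{u_1,\dots,u_{\ell-j}\}^\perp$ has dimension $j$.

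Let $\phi(s)=\min\{1,|s|\sqrt{\ell/\tau}\}$. By symmetrization and the contraction inequality, with independent random signs $\varepsilon_i$,
$$\mathbb E\sup_{\|v\|=1}\Big[\mathbb E_u\phi(\langle v,u\rangle)-\frac1{\ell-j}\sum_i\phi(\langle v,u_i\rangle)\Big]\le\frac{2\sqrt{\ell/\tau}}{\ell-j}\,\mathbb E\Big\|\sum_i\varepsilon_iu_i\Big\|\le2\sqrt{2/\tau}.$$
Take $v$ uniform on the unit sphere of $V$, independently of $u$. The empirical term vanishes, so $\mathbb E\phi(\langle v,u\rangle)\le2\sqrt{2/\tau}$.

Now fix $V$ and $u$ with $\|P_Vu\|^2\ge\tau j/\ell$. The variable $Z=\sqrt j\,|\langle v,u\rangle|/\|P_Vu\|$ has $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. Hence
$$\mathbb E_v\phi(\langle v,u\rangle)\ge\mathbb E\min\{1,Z^2\}\ge\mathbb E\big[\tfrac23Z^2-\tfrac19Z^4\big]\ge\tfrac13.$$
Such pairs $(V,u)$ therefore have probability at most $6\sqrt{2/\tau}\le9/\sqrt\tau$. ∎

**Proof of Lemma 2.** Write $w_i^2=e^{s_i}$ and consider
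$$\log\det(I+\tilde G)-\vartheta\sum_is_i=\log\sum_{S\subseteq[N]}\det(G_{SS})\,e^{\sum_{i\in S}s_i}-\vartheta\sum_is_i.$$
All principal minors are positive. The Hessian in $s$ is thus the covariance of a law with full support on $\{0,1\}^N$, so the function is strictly convex. The term $S=\{i:s_i>0\}$ shows that it is coercive. Its partial derivatives are $H_{ii}-\vartheta$, which proves existence and uniqueness.

Suppose $i\in S$ satisfies the stated inequality. Then $(\tilde G_{SS}^{-1})_{ii}\le1$ by (2). Jensen's inequality for $s\mapsto s/(1+s)$ gives $((I+\tilde G_{SS})^{-1})_{ii}\le1/2$. So the $i$th diagonal entry of $\tilde G_{SS}(I+\tilde G_{SS})^{-1}$ is at least $1/2$. By eigenvalue interlacing, this matrix has trace at most $\operatorname{tr}H=\vartheta N$. ∎

**Proof of Lemma 3.** Set
$$q=\lceil16/p\rceil,\qquad\tau=81q^4,\qquad\vartheta=\frac1{8q},\qquad c_0=\frac1{64\tau},\qquad M=4m.$$
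Let $\nu_1,\dots,\nu_N$ be the basis dual to $(w_i\psi_i)$. Its Gram matrix is $\tilde G^{-1}$. For $i\notin J$, let $\Delta_i(J)$ be the distance from $\nu_i$ to $\operatorname{span}\{\nu_j:j\in J\}$. The orthogonal complement of this span is $\operatorname{span}\{\psi_j:j\notin J\}$, and $\nu_i$ projects to the $i$th dual vector there. So (2) gives
$$\Delta_i(J)^{-1}=w_i\operatorname{dist}\big(\psi_i,\operatorname{span}\{\psi_j:j\notin J\cup\{i\}\}\big).\tag{3}$$
The weight cancels in ratios. For fixed $J\subset J'$ with $i\notin J'$ and $|J'|+1\ge2(|J|+1)$, Lemma 1 therefore gives
$$\mathbb P\Big(\Delta_i(J)^2\le\frac{|J'|+1}{\tau(|J|+1)}\,\Delta_i(J')^2\Big)\le\frac1{q^2}.\tag{4}$$

Fix $\lfloor N/(2M)\rfloor$ disjoint blocks of $M$ indices, with union $S$. Fix $J_0\subseteq S^c$ of size $8\tau M\le N/2$. For $i$ in a block $\mathcal B$, put $h_i=\Delta_i(\mathcal B\setminus\{i\})$. Call $i$ *good* if
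$$\text{(a)}\ \ h_i^2\ge\frac N{2\tau M}\qquad\text{and}\qquad\text{(b)}\ \ \Delta_i(J_0)^2\le\frac{h_i^2}8.$$

*Most indices are good.* For (a), apply (4) to $J=\mathcal B\setminus\{i\}$ and $J'=J\cup S^c$. It remains to bound $\mathbb P(\Delta_i(J')\le1)$. The weights are unique, so they commute with permutations of the sample. Apply Lemma 2 to $(S\setminus\mathcal B)\cup\{i\}$, which has at least $N/4$ elements. By (3) and exchangeability, $\mathbb P(\Delta_i(J')\le1)\le8\vartheta$. Thus (a) fails with probability at most $2/q$.

For (b), fix disjoint sets $J_1,\dots,J_q\subset J_0$ of size $M-1$. The variables $h_i,\Delta_i(J_1),\dots,\Delta_i(J_q)$ are exchangeable. So, except with probability $1/q$, some $l$ has $\Delta_i(J_l)\le h_i$. By (4) and a union bound, except with probability $1/q$, every $l$ has $\Delta_i(J_0)^2\le\Delta_i(J_l)^2/8$. Thus (b) also fails with probability at most $2/q$.

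Call a block good if at least half of its indices are good. By two applications of Markov's inequality, at least half of the blocks are good with probability at least $1-16/q\ge1-p$. On this event there are at least $N/(32m)$ good blocks.

*Good blocks force large eigenvalues of $\tilde G^{-1}$.* Let $A=\sum_i\nu_i\nu_i^\top$, which has the same eigenvalues as $\tilde G^{-1}$. Let $V=\operatorname{span}\{\nu_j:j\in J_0\}$, of dimension $32\tau m$. Let $U\subset V$ be spanned by the top $m$ eigenvectors of the compression of $A$ to $V$, and put $V'=V\cap U^\perp$.

Choose $2m$ good indices in a good block, and let $z_i=\nu_i/h_i$. By (2), their Gram matrix $\Gamma$ has $\operatorname{tr}\Gamma^{-1}\le2m$. By Cauchy–Schwarz, its $m$ smallest eigenvalues sum to at least $m/2$. Since $\dim U=m$, the Eckart–Young theorem gives $\sum\|P_{U^\perp}z_i\|^2\ge m/2$. By (b), $\sum\|P_{V^\perp}z_i\|^2\le m/4$. Subtracting, $\sum\|P_{V'}z_i\|^2\ge m/4$.

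Now use (a) and sum over the good blocks:
$$32\tau m\,\lambda_m(A)\ge\sum_{i=1}^N\|P_{V'}\nu_i\|^2\ge\frac N{32m}\cdot\frac m4\cdot\frac N{8\tau m}.$$
This proves the lemma with $C_0=2^{15}\tau^2$. ∎

**Proof of Lemma 4.** Each local step is affine and uses a fresh mini-batch, so the mean iterate follows FedAvg-GD. Summing the $r$ local steps and averaging gives $v\leftarrow v-F^\top B(Fv-y)$, where $B$ is block diagonal with blocks
$$B_k=\frac{N_k}N\,G_k^{-1}\Big(I-\big(I-\bar\eta G_k/N_k\big)^r\Big).\tag{5}$$
This gives the formula for the mean residual.

Averaging Definition 1 over mini-batches gives $\bar\eta\|G_k\|/N_k\le1.9$. Hence $0\preceq B\preceq2\omega D^{-1}$, and
$$0\preceq F^\top BF\preceq2\omega F^\top D^{-1}F=2\omega\sum_kP_k.$$
The $\mu_j$ are the $N$ largest eigenvalues of $F^\top BF$, so they obey the stated bound.

Finally, $e^0$ has covariance at least $\varsigma^2I$, so $\mathbb E\|q(GB)e^0\|^2\ge\varsigma^2\|q(GB)\|_F^2$. By Schur's inequality, $\|q(GB)\|_F^2\ge\sum_jq(\mu_j)^2$. ∎

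**Proof of Lemma 5.** *The limiting model.* Write $\theta=\theta^0+u/a$ with $u=(U_1,\dots,U_L)$. FedAvg in $\theta$ with step size $\eta$ is FedAvg in $u$ with step size $\bar\eta$. Put $s=\zeta\sigma'(0)$ and $Z_l=s^{L-l}F_{l-1}W_l$. Then
$$Z_2=\sigma\big(X(W_1^0+U_1/a)\big)(V^0+U_2),\qquad Z_{l+1}=\frac{\sigma(s^{l-L}Z_l)}{s^{l-L}\sigma'(0)}\cdot\frac{W_{l+1}}\zeta\quad(2\le l<L).$$
So the output $g_\zeta(u)=Z_L$ converges to $g(u)$, the first column of $F(V^0+U_2)$. The convergence is in $C^1$ on bounded sets. FedAvg applied to $g$ is the linear model.

*Uniformity in the local work.* Fix the labels and a radius $R$. Let $\chi$ be smooth and compactly supported, with $\chi=1$ on the ball of radius $R$. Replace $g_\zeta$ by $g+\chi\cdot(g_\zeta-g)$. Its global $C^1$ distance $\xi$ from $g$ tends to $0$ as $\zeta\to\infty$. Below, $\xi$ is small, and constants do not depend on $r,b_k,\bar\eta,R$ or $\zeta$. Both models use the same mini-batches.

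Consider one round at client $k$. Let $Q$ be the diagonal matrix with entries $1/b_k$ on the mini-batch and $0$ elsewhere. A step of the linear model maps the local residual $e$ to $e^+=(I-\bar\eta G_kQ)e$. By Definition 1,
$$(e^+)^\top G_k^{-1}e^+\le e^\top G_k^{-1}e-0.1\,\bar\eta\,e^\top Qe.$$
Since $\mathbb EQ=I/N_k$, the step contracts the norm $\|e\|_*=(\mathbb E\,e^\top G_k^{-1}e)^{1/2}$ by a factor $1-c'\bar\eta$, for some $c'>0$. A step of the modified network applies the same map, with an error of norm at most $C\xi\bar\eta\|e\|$.

Let $e_j$ and $e'_j$ be the local residuals of the linear model and the modified network after $j$ steps. Summing the resulting recursions gives
$$\bar\eta\sum_{j<r}\|e'_j\|_*\le C\|e'_0\|_*,\qquad\bar\eta\sum_{j<r}\|e'_j-e_j\|_*\le C\big(\|e'_0-e_0\|_*+\xi\|e'_0\|_*\big).$$
The network's $j$th parameter increment has norm at most $C\bar\eta\|e'_j\|$. It differs from the linear model's increment by at most $C\bar\eta(\|e'_j-e_j\|+\xi\|e'_j\|)$.

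By induction over $t$ rounds, the two server iterates differ by at most $C_t\xi$ in $L^2$, and the total length of all local paths has $L^2$ norm at most $C_t$. That length bounds the norm of every iterate. So the cutoff has no effect with probability at least $1-C_t/R$.

Let $\zeta\to\infty$ and then $R\to\infty$. For fixed labels, this proves convergence in probability along any sequence of admissible parameters. Dominated convergence extends it to random labels.

*Second moments.* No step of the linear model increases the distance to the interpolating point nearest its start, and neither does averaging. So $\|e^t\|\le\|F\|\|F^\dagger\|\|e^0\|$, which is square integrable. Dominated convergence now gives $\mathbb E(\|e^t\|^2-\|e_\zeta^t\|^2)_+\to0$. ∎

### A.2 Proof of Proposition 1

*Reduction to the square case.* Let $O=\{i:1-\|\pi(x_i)\|^2\ge\rho/2\}$ and $N'=|O|$. Each index lies in $O$ with probability at least $\rho/2$. Since $N\ge1/c_1$, for small $c_1$ we have $N'\ge\rho N/4$ except with probability $p/3$. Condition on such a set $O$ and on the samples outside it. The samples in $O$ remain i.i.d.

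Choose a subspace $E$ of dimension $N'$ orthogonal to all $\psi_i$ with $i\notin O$. Let $P'_k$ project onto $\operatorname{span}\{P_E\psi_i:i\in O,\ k_i=k\}$. Take $v\in E$ and a unit vector $u$ in the range of $P_k$. Then $\langle u,v\rangle=\langle P_Eu,v\rangle\le\|P'_kv\|$. Thus $\|P_kv\|\le\|P'_kv\|$ on $E$.

Since $2m\ge m+n-N$, the min–max principle reduces the proposition to the following claim: except with probability $2p/3$, the operator $\sum_kP_k'$ on $E$ has $2m$ eigenvalues that are $O((m/N')^2)$.

We may assume that the vectors $P_E\psi_i$ have a density in $E$. To see this, add independent Gaussian noise and let its variance tend to zero. Every limit point of the perturbed projections dominates $P'_k$, so the claim passes to the limit by Fatou's lemma. From here on, $G,D,\tilde G,H$ refer to these $N'$ vectors.

*Small eigenvalues survive preconditioning.* Take $\vartheta,c_0,C_0$ from Lemma 3 with failure probability $p/3$. Set
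$$\kappa=\rho\vartheta/2,\qquad m'=\lceil8\kappa^{-2}\log(3/p)\rceil\,m,\qquad\beta=C_0(m'/N')^2.$$
For small $c_1$ we have $m'\le c_0N'$. Except with probability $p/3$, the matrix $\tilde G$ has $m'$ orthonormal eigenvectors with eigenvalues at most $\beta$. Let $\Pi$ project onto their span.

Condition on the inputs and the added noise. This fixes $H$ and $\Pi$, while the $k_i$ are independent with laws $\pi_i=\pi(x_i)$. Let $\tilde D$ and $\bar H$ be obtained from $\tilde G$ and $H$ by zeroing the entries with $k_i\ne k_j$. Since $0\preceq H\preceq I$ and $H\preceq\tilde G$, we have $0\preceq\bar H\preceq I$ and $\bar H\preceq\tilde D$. By the Schur product theorem,
$$\mathbb E\bar H=\big(H_{ij}\langle\pi_i,\pi_j\rangle\big)_{ij}+\vartheta\operatorname{diag}\big(1-\|\pi_i\|^2\big)\succeq\kappa I.$$

So $Y=\operatorname{tr}(\Pi\bar H)$ has mean at least $\kappa m'$. Changing $k_i$ changes $Y$ by at most $2\sum_j|\Pi_{ij}H_{ij}|\le2\sqrt{\Pi_{ii}}$, and $\sum_i\Pi_{ii}=m'$. McDiarmid's inequality gives
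$$\mathbb P(Y<\kappa m'/2)\le e^{-\kappa^2m'/8}\le p/3.$$

Suppose $Y\ge\kappa m'/2$. The compression of $\bar H$ to the range of $\Pi$ has eigenvalues in $[0,1]$, so at least $\kappa m'/4\ge2m$ of them are at least $\kappa/4$. On the span of the corresponding eigenvectors,
$$z^\top\tilde Gz\le\beta\|z\|^2\le\frac{4\beta}\kappa\,z^\top\tilde Dz.$$
Hence $\tilde D^{-1}\tilde G$ has $2m$ eigenvalues at most $4\beta/\kappa$. It is similar to $D^{-1}G$, which has the same eigenvalues as $\sum_kP'_k$. This proves the claim. ∎

### A.3 Proof of Theorem 1 and Corollary 1

Let $m=\lceil8(\epsilon+\delta)N\rceil$ and $s=m/N$. Since $\delta\ge1/N$, we have $8(\epsilon+\delta)\le s\le9(\epsilon+\delta)$. For small $c$, Proposition 1 applies and $2C_1s^2\le1/2$. Work on its event, with $F$ of rank $N$.

By Lemma 4, $GB$ has $m$ eigenvalues in $[0,2\omega C_1s^2]$, for every admissible choice of $r,b_k,\eta$. By Jensen's inequality over the mini-batches and Lemma 4,
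$$\frac{\mathbb E\|e^t\|^2}{2N}\ge\frac{\varsigma^2s}2\,(1-2\omega C_1s^2)^{2t}\ge4\varsigma^2(\epsilon+\delta)\,e^{-8C_1\omega s^2t}.\tag{6}$$
Put $x=\delta/\epsilon$. Treating $x\le1$ and $x\ge1$ separately gives
$$(\epsilon+\delta)^2\,T^*=(1+1/x)^2\log(1+x^2)\le8\log(2+2x).$$
So for small $c$ and $t\le cT^*/\omega$, the exponential in (6) is at least $1/(2+2x)$. The right side of (6) is then at least $2\epsilon\varsigma^2$. There are finitely many such $t$, so Lemma 5 supplies $\zeta_0$. This proves Theorem 1.

For Corollary 1, Markov's inequality for polynomials gives $|q_t'|\le2t^2/\omega$ on $[0,\omega]$. If $t\le1/(s\sqrt{8C_1})$, then $q_t\ge1/2$ at the $m$ eigenvalues above. By Lemma 4, the expected loss is at least $\varsigma^2s/8>\epsilon\varsigma^2$. ∎

### A.4 Proof of Theorem 2

Here $c',C'$ denote absolute constants that may change from line to line. A constant factor in the features can be absorbed into $\bar\eta$, so assume $I\preceq\Sigma\preceq4I$. Write $F=Z\Sigma^{1/2}$, where $Z$ is an $N\times n$ standard Gaussian matrix. We use two published bounds.

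- For $u>0$, $\ \mathbb P\big(s_{\min}(Z)\le u(\sqrt n-\sqrt{N-1})\big)\le(C'u)^{n-N+1}+e^{-c'n}$ (Rudelson and Vershynin, 2009).
- The $j$th smallest singular value of an $N\times N$ standard Gaussian matrix is at least $c'j/\sqrt N$, except with probability $C'e^{-c'j^2}$ (Szarek, 1991).

Adding columns cannot decrease singular values. Apply the second bound to all $j$ above a large constant. The first bound covers the remaining $j$, since $\delta\ge1/N$. Add the standard bound on $\|Z\|$ and Chernoff's bound for the $N_k$. With probability at least $0.9$, for all $j$ and $k$,
$$\frac{\lambda_{N-j+1}(G)}N\ge c'\Big(\delta^2+\frac{j^2}{N^2}\Big),\qquad\|G\|\le36N,\qquad\frac N{2K}\le N_k\le\frac{2N}K.$$

On this event, $\bar\eta=1/(72K)$ is locally stable. With $r=1$ we have $e^t=-(I-\bar\eta G/N)^ty$, so
$$\frac{\mathbb E\|e^t\|^2}{2N}\le\frac1{2N}\sum_{j=1}^Ne^{-c'\bar\eta t(\delta^2+j^2/N^2)}\le\frac{C'e^{-c'\bar\eta t\delta^2}}{\sqrt{\bar\eta t}}.\tag{7}$$
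Let $\bar\eta t\ge C_2T^*$ with $C_2\ge1/c'$.

- If $\delta\le\epsilon$, then $T^*\ge1/(2\epsilon^2)$.
- If $\delta>\epsilon$, then $T^*\ge1/(2\delta^2)$, and the last exponential in (7) is at most $\epsilon/\delta$.

In both cases (7) is at most $C'\epsilon\sqrt{2/C_2}$, which is below $\epsilon/2$ for large $C_2$. The algorithm is deterministic and there are finitely many labelings. By Lemma 5, the network's expected loss is therefore at most $\epsilon$ for all large $\zeta$. ∎
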